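\documentclass[a4paper,10pt]{amsproc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\pset}{\mathsf{P}}
\newcommand{\TT}{\mathsf{T}}
\newcommand{\Sm}{\mathsf{S}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\loc}{\mathrm{loc}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\ran}{ran}

\title[Robust hands-off feedback control]{Robust maximum hands-off feedback
control with a noisy, measured input: uniqueness and $L^0$--$L^1$ equivalence
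for an unknown state matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study sparse feedback control of a linear system that is driven by Brownian
disturbances and whose state matrix is an unknown member of a compact family.
The controller observes the state and the delivered input, which carries noise
of arbitrarily small positive intensity. The uncertain terms lie in the range of
the disturbance, and the system is controllable from inputs and disturbances
together. The worst-case expected $L^0$ cost is minimized subject to a terminal
constraint in expectation, for instance a chance constraint, at every parameter
value. If the constraint is strictly feasible and every state matrix is
nonsingular, then this problem and its $L^1$ relaxation have one and the same
solution, a bang-off-bang threshold law in finitely many statistics. No averaged
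controllability condition and no convexity of the target are needed. For
controllable plants, nonsingularity is also necessary for the equivalence to
hold under all such constraints. The proof shows that a singular arc would make
certain information about the parameter worthless, and uses this to reduce the
uncertain plant to a known one.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

An actuator that is switched off uses no fuel and needs no commands. Maximum
hands-off control makes this a design goal: among the inputs that accomplish a
task, it selects one whose support is shortest. The resulting $L^0$ cost is
neither convex nor continuous. The subject therefore rests on the theorem of
Nagahara, Quevedo and Ne\v{s}i\'c \cite{NQN} that the $L^1$ cost has the same
minimizers under a normality hypothesis. For linear plants this hypothesis holds
when each input controls the plant and the state matrix is nonsingular.

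Ganguly and Kashima \cite{GK} recently extended the principle to open-loop
control of a compact family of linear plants. The switching function is then an
average over the family, and the average can be constant although no individual
switching function is. They exclude this by an averaged controllability-like
condition, which refers to the optimal trajectory and its multiplier measure.
Their paper closes by asking for equivalence results when parametric uncertainty
and external disturbances act together. That combination is treated numerically
in \cite{GADNC}, for open-loop inputs and the $L^1$ cost alone.

\textbf{Motivation and contributions:} Disturbances call for feedback, and a
feedback controller learns about the parameter while it steers. Its input
affects what it will learn, so the problem is one of dual control \cite{Fel}.
The value function depends on the posterior, need not be convex in the state,
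and solves a strongly degenerate Bellman equation. The question addressed here
is the following.
\begin{quote}
\emph{Can the need to serve, and to tell apart, a continuum of plants force a
fuel-optimal feedback controller to use intermediate input values?}
\end{quote}
We show that it cannot. The setting, made precise in \S\ref{sec:problem}, has
Brownian disturbances whose range contains the uncertain terms, controllability
from inputs and disturbances together, and observation of the state and of a
noisy delivered input. In this setting we prove the following.
\begin{enumerate}
\item Suppose that every state matrix is nonsingular and that the terminal
constraint is strictly feasible. Then the robust $L^0$ and $L^1$ problems have
the same unique solution, and it is a three-valued threshold feedback
(Theorem~\ref{thm:main}). The parameter set is any compact set and the target
may be any Borel set. The result holds for all such data, not only for generic
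data.
\item For controllable plants, the equivalence holds under all strictly feasible
constraints if and only if every state matrix is nonsingular
(Proposition~\ref{prop:necessary}). Thus the criterion is checked one plant at a
time. The corresponding statement for open-loop inputs is false
(\S\ref{sec:disc}).
\item Under the hypotheses of (1), finite-scenario solutions are themselves
bang-off-bang and converge in measure to the robust $L^0$ solution, and the dual
function has an explicit derivative (Theorem~\ref{thm:algo}).
\end{enumerate}
The main step is Theorem~\ref{thm:nosing}. On a singular set, a double
commutator of the generator equals the marginal value of an extra measurement of
the parameter, and this value must vanish. A maximum principle turns this
infinitesimal statement into a finite one. The controller can then be told part
of the parameter without any change in its policy. Repeating the argument leaves
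a single known plant, for which singular arcs are impossible.

\textbf{Relation to earlier work:} The closest results are \cite{GK} and the
work of Ito, Ikeda and Kashima \cite{IIK}. The latter proves an $L^0$--$L^1$
equivalence for stochastic feedback control of a \emph{known} model, under
additional hypotheses on the value function. Ikeda and Nagahara \cite{IN} treat
deterministic infinite-dimensional systems under approximate controllability. In
continuous-time Bayesian adaptive control, \cite{CKM,CKW} characterize the value
as a viscosity solution, and \cite{BKR} shows how delicate the existence of
optimal laws can be. Explicit minimax dual controllers are known for certain
discrete-time quadratic problems \cite{Ran}. We know of no earlier theorem that
excludes singular arcs for an unknown state matrix in this generality.

Several ingredients are classical: the convexity of the set of Girsanov
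densities \cite{Ben}, dynamic programming in the weak formulation \cite{DV},
least favourable priors \cite{Wal}, the nonnegative value of information
\cite{Bla}, and Moser's test functions \cite{Mos}. The double commutator is a
stochastic relative of Kelley's condition \cite{Kel}, and the propagation of
zeros is in the spirit of Bony \cite{Bon}.

The problem is stated in \S\ref{sec:problem}. The theory is developed in
\S\ref{sec:theory} and its consequences for approximation in \S\ref{sec:algo}.
Examples and limitations are discussed in \S\ref{sec:disc}.

\section{The central problem}\label{sec:problem}

\subsection*{Notation}
The Euclidean, $\ell^1$ and maximum norms of a vector are $|\cdot|$,
$|\cdot|_1$ and $|\cdot|_\infty$. For $u:[0,T]\to\R^r$ we put
$\|u\|_1=\int_0^T|u_t|_1\dd t$, and $\|u\|_0$ is the sum over $j$ of the
Lebesgue measures of $\{t:u_{j,t}\ne0\}$. Vector fields are identified with
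first-order operators, and $\partial_a$ is the derivative in the direction $a$.
The letter $C$ denotes constants that may change from line to line.

Fix $T>0$ and $\bar x\in\R^d$. The plant is
\begin{equation}\label{eq:sys}
\dd x_t=A(\alpha)x_t\dd t+B\dd v_t+\Sigma\dd W_t,\qquad
\dd v_t=u_t\dd t+\sigma\dd W'_t,\qquad x_0=\bar x,\ v_0=0 .
\end{equation}
Here $W$ and $W'$ are independent standard Brownian motions in $\R^n$ and
$\R^r$, $u$ is the commanded input, and $v$ is the integral of the delivered
input. The following data are in force throughout.
\begin{enumerate}
\item[(a)] The constant parameter $\alpha$ lies in a compact metric space
$\pset$, and $A:\pset\to\R^{d\times d}$ is continuous. The matrices
$B=(b_1,\dots,b_r)$ and $\Sigma=(\Sigma_1,\dots,\Sigma_n)$ are known and have
full column rank, and $\sigma>0$.
\item[(b)] For all $\alpha,\alpha'$ we have
$\ran(A(\alpha)-A(\alpha'))\subset\ran\Sigma$, and the pair
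$(A(\alpha),[B\ \Sigma])$ is controllable. Both conditions hold if $\Sigma$ is
invertible.
\item[(c)] The controller observes $(x,v)$ but not $\alpha$. A \emph{policy} is
a $[-1,1]^r$-valued process $u$, progressively measurable for the filtration
$(\mathcal F_t)$ of $(x,v)$ on path space.
\item[(d)] The terminal function $\psi(x,\alpha)$ is Borel in $x$ and continuous
in $\alpha$, and $|\psi(x,\alpha)|\le C(1+|x|)^\ell$ for some $\ell$.
\end{enumerate}

\begin{remark}\label{rem:obs}
If $\ran B\cap\ran\Sigma=\{0\}$, then (c) is plain state feedback. Indeed, take
$\Pi$ with $\Pi B=\mathrm{Id}$ and $\Pi\Sigma=0$. Then $\Pi A(\alpha)$ does not
depend on $\alpha$, and $\dd v=\Pi(\dd x-A(\alpha)x\dd t)$. This covers a plant
with an uncertain input matrix that is driven through a known noisy actuator;
see \S\ref{sec:disc}. In general, (c) asks for some measurement of a disturbance
acting in the input channel. The measurement may be arbitrarily noisy, since its
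unexplained part can be included in $\Sigma W$.
\end{remark}

Solutions of \eqref{eq:sys} are understood in the weak sense. Let
$\Prob^{0,\alpha}$ be the Gaussian law of $(x,v)$ for $u=0$. The closed-loop law
is
\[
\Prob^{u,\alpha}=M^u_T\,\Prob^{0,\alpha},\qquad
M^u_t=\exp\Big(\frac1{\sigma^2}\int_0^tu\cdot\dd v
-\frac1{2\sigma^2}\int_0^t|u|^2\dd s\Big).
\]
All moments of $M_T^u$ and $1/M^u_T$ under $\Prob^{0,\alpha}$, and of
$\sup_t|x_t|$ under $\Prob^{u,\alpha}$, are bounded uniformly in $(u,\alpha)$.

Given a reference value $\alpha_0$, write $A_0=A(\alpha_0)$ and
$A(\alpha)=A_0+\Sigma D(\alpha)$. Define the observable processes $y$ and $m$,
starting from zero, by
\begin{equation}\label{eq:m}
\Sigma\dd y=\dd x-A_0x\dd t-B\dd v,\qquad
\dd m_t(\alpha)=\langle D(\alpha)x_t,\dd y_t\rangle
-\tfrac12|D(\alpha)x_t|^2\dd t .
\end{equation}
By Girsanov's theorem, the density of $\Prob^{u,\alpha}$ with respect to
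$\Prob^{u,\alpha_0}$ on $\mathcal F_t$ is $\ee^{m_t(\alpha)}$. Hence all the
laws $\Prob^{u,\alpha}$ are equivalent. We identify policies that agree almost
everywhere in time and path. The function $m_t(\cdot)$ is determined by the two
matrices $\int_0^tx\dd y^\top$ and $\int_0^txx^\top\dd s$.

Put $J_i(u,\alpha)=\E^{u,\alpha}\|u\|_i$ for $i=0,1$, and
$\Psi(u,\alpha)=\E^{u,\alpha}\psi(x_T,\alpha)$. The \emph{robust $L^0$ feedback
problem} is
\begin{equation}\label{eq:L0}
\text{minimize}\quad\sup_{\alpha\in\pset}J_0(u,\alpha)
\qquad\text{subject to}\quad\Psi(u,\alpha)\le0\ \text{ for all }\alpha\in\pset .
\end{equation}
For a Borel target $\mathsf C$, the choice
$\psi=1_{\{x\notin\mathsf C\}}-\varepsilon$ requires $x_T\in\mathsf C$ with
probability at least $1-\varepsilon$, whatever the parameter is.

\subsection{Relaxation}
The \emph{robust $L^1$ feedback problem} is
\begin{equation}\label{eq:L1}
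\text{minimize}\quad\sup_{\alpha\in\pset}J_1(u,\alpha)
\qquad\text{subject to}\quad\Psi(u,\alpha)\le0\ \text{ for all }\alpha\in\pset ,
\end{equation}
and its value is denoted by $\mathsf J^*$. We shall refer to two hypotheses.
\begin{enumerate}
\item[(S)] \emph{Strict feasibility:} some policy has $\Psi(u,\alpha)<0$ for all
$\alpha\in\pset$.
\item[(N)] \emph{Nonsingularity:} $\det A(\alpha)\neq0$ for all
$\alpha\in\pset$.
\end{enumerate}
The functions $J_1(u,\cdot)$ and $\Psi(u,\cdot)$ are bounded and equicontinuous,
uniformly in $u$. Indeed, the relative entropy of $\Prob^{u,\alpha}$ with
respect to $\Prob^{u,\alpha'}$ is at most $C\|A(\alpha)-A(\alpha')\|^2$. The
claim then follows from Pinsker's inequality, the moment bounds, and dominated
convergence under $\Prob^{0,\alpha}$.

\section{Main results}\label{sec:main}

\subsection{Theoretical development: Bellman equation and
equivalence}\label{sec:theory}
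The argument has four stages.
\begin{itemize}
\item Theorem~\ref{thm:exist} solves \eqref{eq:L1} and turns it into a Bayesian
problem.
\item Lemma~\ref{lem:leaf}, Proposition~\ref{prop:reg} and
Theorem~\ref{thm:ver} give the Bellman equation of that problem, the regularity
of its solution, and the optimality condition.
\item Theorem~\ref{thm:nosing} shows that the singular set is null.
\item Theorem~\ref{thm:main} deduces uniqueness and equivalence.
\end{itemize}

\begin{theorem}\label{thm:exist}
Assume \textup{(S)}. Then \eqref{eq:L1} has a solution. There are finite
nonnegative measures $\rho\ne0$ and $\Lambda$ on $\pset$ such that
\begin{equation}\label{eq:bayes}
\JJ(u):=\int J_1(u,\alpha)\,\rho(\mathrm d\alpha)
+\int\Psi(u,\alpha)\,\Lambda(\mathrm d\alpha)\ \ge\ \rho(\pset)\,\mathsf J^*
\end{equation}
for all policies, with equality for every solution of \eqref{eq:L1}.
\end{theorem}

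\begin{proof}
Put $\theta=M^uu$. Then $M^u=1+\sigma^{-2}\int\theta\cdot\dd v$, and
\[
J_1(u,\alpha)=\E^{0,\alpha}\int_0^T|\theta_t|_1\dd t,\qquad
\Psi(u,\alpha)=\E^{0,\alpha}\big[M^u_T\,\psi(x_T,\alpha)\big].
\]
Conversely, let $\theta$ be progressive and square integrable under
$\Prob^{0,\alpha_0}$. Put $M=1+\sigma^{-2}\int\theta\cdot\dd v$ and suppose that
$|\theta|_\infty\le M$. Then $u=\theta/M$, with $0/0=0$, is a policy, and
$M=M^u$. So the processes $\theta$ form a closed, bounded, convex subset of
$L^2$, on which $J_1(\cdot,\alpha)$ is convex and $\Psi(\cdot,\alpha)$ is
affine.

By Mazur's lemma there is a minimizing sequence that converges in $L^2$. Along a
subsequence, $\theta$ and $M_T$ converge almost everywhere. For each $\alpha$,
Fatou's lemma applies to $J_1$ and uniform integrability applies to $\Psi$. The
limit therefore solves \eqref{eq:L1}.

Consider the pairs in $C(\pset)^2$ that dominate
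$(J_1(u,\cdot)-\mathsf J^*,\Psi(u,\cdot))$ for some $u$. They form a convex set
that contains no pair of strictly negative functions. Separation gives
nonnegative measures $(\rho,\Lambda)\ne(0,0)$ satisfying \eqref{eq:bayes}, and
(S) rules out $\rho=0$. For a solution of \eqref{eq:L1}, the reverse inequality
is immediate.
\end{proof}

From here until Theorem~\ref{thm:nosing} we assume (N), and $(\rho,\Lambda)$ is
\emph{any} pair of finite nonnegative measures with $\rho\ne0$. Put
$\pi=\rho+\Lambda$, let $S$ be its support, and choose $\alpha_0\in S$. Let
$\QQ\subset C(S)$ be the finite-dimensional space of polynomials of degree at
most two in the entries of $D(\alpha)$. We regard $m_t$ as an element of $\QQ$.
For $q\in\QQ$, let $\TT_q$ be the derivative with respect to $m$ in the
direction $q$.

Write $\xi=(x,y)$. Under $\Q=\Prob^{0,\alpha_0}$, the process $(t,\xi_t,m_t)$
has generator $\LL=X+\frac12\sum_{i=1}^{n+r}Y_i^2$, where
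\begin{gather*}
Y_i=\partial_{\Sigma_i}+\partial_{y_i}+\TT_{(Dx)_i}\quad(1\le i\le n),\qquad
Y_{n+j}=\sigma\partial_{b_j}\quad(1\le j\le r),\\
X=\partial_t+\partial_{A_0x}-\tfrac12\TT_{|Dx|^2+\operatorname{tr}(D\Sigma)} .
\end{gather*}
For $e\in\R^d$, the field $\partial_e$ always acts on $x$ at fixed $(t,y,m)$.
A policy adds the drift $u\cdot\partial_B$, where
$\partial_B=(\partial_{b_1},\dots,\partial_{b_r})$. We write $YF$ for the vector
$(Y_iF)_i$.

Let $\JJ(t,x,m;u)$ be the functional \eqref{eq:bayes} for the plant started at
$x$ at time $t$, with the measures $\ee^m\rho$ and $\ee^m\Lambda$. By
\eqref{eq:m},
\[
\JJ(t,x,m;u)=\E^{u,\alpha_0}_{t,x,m}\Big[\int_t^Tk(m_s)|u_s|_1\dd s
+g(x_T,m_T)\Big],
\]
where $k(m)=\int\ee^m\dd\rho>0$ and $g(x,m)=\int\ee^m\psi(x,\cdot)\dd\Lambda$.
Note that $\LL k=0$. Define
\[
V(t,x,m)=\inf_u\JJ(t,x,m;u),\qquad
H(a,k)=\min_{u\in[-1,1]^r}\big(u\cdot a+k|u|_1\big)=-\sum_j(|a_j|-k)_+ .
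\]
The function $H$ is concave and Lipschitz. When its arguments are omitted, they
are $(\partial_BV,k)$.

The statistic $(\xi_t,m_t)$ may obey algebraic identities, so we first find the
manifold on which it has a density. The \emph{parabolic H\"ormander condition}
means that the $Y_i$, together with their iterated brackets with one another and
with $X$, span all spatial directions.

\begin{lemma}\label{lem:leaf}
There are a subspace $\QQ_0\subset\QQ$, a quadratic map
$\omega:\R^{d+n}\to\QQ$ and $q_*\in\QQ$ such that $X$ and the $Y_i$ are tangent
to every \emph{leaf}
\[
\{(t,\xi,m):\ \mu:=m-\omega(\xi)-q_*t-m_0\in\QQ_0\},\qquad m_0\in\QQ .
\]
On each leaf the parabolic H\"ormander condition holds. In the coordinates
$(t,z)$, $z=(\xi,\mu)$, the coefficients of $X$ are polynomials in $\xi$, and
$Y_i=\partial_{a_i}+\TT_{l_i(\xi)}$. Here the $a_i\in\R^{d+n}$ are linearly
independent and the maps $l_i:\R^{d+n}\to\QQ_0$ are linear.
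\end{lemma}

\begin{proof}
The $\xi$-components of the $Y_i$ are the independent vectors $a_i$, equal to
$(\Sigma_i,e_i)$ or $(\sigma b_j,0)$. The $\xi$-component of $X$ is
$\operatorname{diag}(A_0,0)\xi$. These data form a controllable pair by the
Hautus test. To see this, let $(p_1,p_2)$ be a left eigenvector orthogonal to
all $a_i$. If its eigenvalue is nonzero, then $p_2=0$, and $p_1=0$ by (b). If
its eigenvalue is zero, then $p_1=0$ by (N), and hence $p_2=0$.

Let $\mathcal S$ be the smallest linear space of fields that contains the $Y_i$
and is stable under brackets with $X$. Its members have the form
$\partial_a+\TT_{l(\xi)}$ with $l$ linear, and every $a\in\R^{d+n}$ occurs by
controllability. The bracket of two members is the constant field
$\TT_{l'(a)-l(a')}$. Let $\QQ_0$ be the span of all these vectors
$l'(a)-l(a')$.

Modulo $\QQ_0$ we have $l(a')=l'(a)$, so this class is a symmetric bilinear
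function of $(a,a')$. Lift it to a symmetric bilinear map $\Omega$ with values
in $\QQ$, and put $\omega(\xi)=\frac12\Omega(\xi,\xi)$. The class $F$ of
$m-\omega(\xi)$ in $\QQ/\QQ_0$ is annihilated by $\mathcal S$. The function $XF$
depends only on $\xi$, and $YXF=[Y,X]F+XYF=0$ for $Y\in\mathcal S$. So $XF$ is
constant; let $q_*$ represent it. This proves tangency. The fields of
$\mathcal S$ and their brackets span the spatial tangent spaces of the leaves.
The coordinate expressions follow by substitution.
\end{proof}

We work on one leaf, for $0<t<T$, with Lebesgue measure in $(t,z)$. The symbol
$\nabla$ denotes the gradient in $z$. Three standard facts will be used.
\begin{enumerate}
\item[(F1)] A diffusion with smooth time-independent coefficients that satisfies
the parabolic H\"ormander condition has a density at positive times, smooth in
time and terminal point \cite{Hor}. Suppose further that the coefficients are
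bounded with all their derivatives and that the condition holds uniformly. Then
the density at time $s\le T$ is at most $Cs^{-\kappa}$ for some $\kappa$, when
both endpoints lie in a given compact set \cite[\S3]{KS}.
\item[(F2)] If $F$, $\nabla F$ and $\LL F$ are locally bounded and $\beta$ is
smooth, then $\LL\beta(F)=\beta'(F)\LL F+\frac12\beta''(F)|YF|^2$. This is the
chain rule for parabolic energy solutions.
\item[(F3)] If $Z$ is a smooth nowhere vanishing field and $F,ZF\in L^1_\loc$,
then $ZF=0$ almost everywhere on $\{F=0\}$. Indeed, $F$ is absolutely continuous
on almost every integral curve.
\end{enumerate}
From (F1) we obtain the following estimate. For each relatively compact open set
$U$ there is $p>1$ such that
\begin{equation}\label{eq:gain}
\|F\|_{L^p}\le C\|\LL F\|_{L^1}
\quad\text{for bounded $F$ with compact support in $U$ and $\LL F\in L^1$.}
\end{equation}
To prove it, cut off the fields and add elliptic noise away from $U$, so that
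the second part of (F1) applies. The new transition density $\mathsf p$
satisfies $\int\mathsf p_s(z,z')\dd z\le C$. The integral of
$\mathsf p_s(z,z')^p$ over $z$ in a compact set is therefore at most
$Cs^{-\kappa(p-1)}$. Duhamel's formula and Minkowski's inequality give
\eqref{eq:gain} as soon as $\kappa(p-1)<1$.

\begin{proposition}\label{prop:reg}
The value function has the following properties.
\begin{enumerate}
\item[(i)] It is continuous for $t<T$, and
$|V|\le C(1+|x|)^\ell\int\ee^m\dd\pi$. It is locally Lipschitz and semiconcave
in $(x,m)$, locally uniformly in $t<T$. For $(t,x)$ in a compact set, its
gradient grows at most exponentially in $m$.
\item[(ii)] On each leaf, $\LL V+H=0$ in the sense of distributions.
\item[(iii)] On each leaf, $\nabla^2V$, $Y_i\nabla^2V$ and $\partial_t\nabla V$
belong to $L^1_\loc$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The bound on $V$ follows from (d). By (b), there are deterministic controls
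$c',c''$, linear in $x$, that steer
$\dot{\hat x}=A_0\hat x+\sigma Bc'+\Sigma c''$ from $x$ at time $t$ to $0$ at
time $T$. Their norms are bounded locally uniformly in $t<T$.

Subtract $\hat x$ from the state and $\sigma\int c'$ from $v$. This changes
neither the filtration nor the terminal state, and it defines a bijection
$u\mapsto\tilde u$ between policies for the initial states $x$ and $0$. The new
process solves \eqref{eq:sys} from $0$, with the deterministic drifts $-c'$ and
$D(\alpha)\hat x-c''$ added to $W'$ and $W$. Consequently
\[
\E^{u,\alpha}_{t,x}\,\psi(x_T,\alpha)
=\E^{\tilde u,\alpha}_{t,0}\Big[\exp\big(\langle x,G_\alpha\rangle
-\tfrac12\operatorname{Var}\langle x,G_\alpha\rangle\big)\,\psi(x_T,\alpha)\Big],
\]
and likewise for $\|u\|_1$. Here $G_\alpha$ is a centred Gaussian vector whose
covariance is bounded uniformly in $\alpha$ and $\tilde u$. Thus $V(t,\cdot)$ is
an infimum of functions of $(x,m)$ that are locally uniformly bounded in $C^2$,
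with exponential growth in $m$. This gives the spatial assertions.

The same equicontinuity allows $\varepsilon$-optimal policies to be selected on
a countable partition. It therefore gives the dynamic programming identity
\begin{equation}\label{eq:dpp}
V(t,z)=\inf_u\E^{u,\alpha_0}\Big[\int_t^{t+h}k(m_s)|u_s|_1\dd s
+V(t+h,z_{t+h})\Big].
\end{equation}
The event $|z_{t+h}-z|>1$ contributes $O(h^2)$ to the last expectation,
uniformly in $u$ and locally uniformly in $(t,z)$. This follows from the bound
on $V$, after absorbing $\ee^{m_{t+h}(\alpha)}$ into the law $\Prob^{u,\alpha}$.
So $V$ may be replaced in \eqref{eq:dpp} by a bounded Lipschitz function that
agrees with it on a large ball. Continuity in $t$ follows.

(ii) Let $V(t,\cdot)$ be differentiable at $z$. By continuity and uniform
semiconcavity,
\[
V(t+h,z')-V(t+h,z)=\nabla V(t,z)\cdot(z'-z)+o(|z'-z|)
\quad\text{as }(h,z')\to(0,z).
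\]
Under $\Q$, up to errors $O(h)$ in $L^2$, the density of the controlled law on
$[t,t+h]$ is $1+\sigma^{-2}\int u\cdot\dd v$. To the same accuracy, $z_{t+h}-z$
is the sum of the $Y_i(z)$ times the increments of $(y,v/\sigma)$. By the It\^o
isometry, the expectation in \eqref{eq:dpp} equals
\[
\E^\Q V(t+h,z_{t+h})
+\E^\Q\int_t^{t+h}\big(u_s\cdot\partial_BV(t,z)+k|u_s|_1\big)\dd s+o(h),
\]
uniformly in $u$. Hence $h^{-1}\big(\E^\Q V(t+h,z_{t+h})-V(t,z)\big)\to-H$
almost everywhere. The Lipschitz bound shows that the quotient is locally
bounded. Integration against a test function gives (ii).

(iii) Since the $a_i$ are independent, we can choose maps
$r_a:\R^{d+n}\to\QQ_0$, linear in their argument and in $a$, with
$r_a(a_i)=l_i(a)$. The fields
\[
R=\partial_a+\TT_{r_a(\xi)+q},\qquad a\in\R^{d+n},\ q\in\QQ_0,
\]
form a linear space, span every spatial tangent space, and commute with all
$Y_i$. Fix such an $R$, with flow $\phi_h$, and a relatively compact open set
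$U$. Put
\[
\Delta F=h^{-2}(F\circ\phi_h+F\circ\phi_{-h}-2F).
\]
All bounds below are uniform in small $h$. By semiconcavity, $\Delta V$ is
bounded above on $U$, and $\nabla V(t,\cdot)$ has locally uniformly bounded
variation. So $w=C-\Delta V$ satisfies $w\ge1$ and is bounded in $L^1(U)$.

Because $\phi_h$ preserves the $Y_i$, we have
$\LL\Delta V=\Delta\LL V+E_h$, where
\[
E_h=h^{-1}\big((ZV)\circ\phi_h-(ZV)\circ\phi_{-h}\big)+O(1),\qquad Z=[X,R].
\]
The field $Z$ is spatial, so $E_h$ is bounded in $L^1(U)$. Using at the two
outer points the control $u$ that attains $H$ at the central point, we get
$\Delta H\le u\cdot\partial_B\Delta V+C$. With (ii) this yields
$\LL w\le C|Yw|+G_h$, where $G_h\geq0$ is bounded in $L^1(U)$. For
$0<\gamma<1$, (F2) and Young's inequality give
\begin{equation}\label{eq:moser}
\LL w^\gamma\le G_h+C_\gamma w^\gamma-c_\gamma w^{\gamma-2}|Yw|^2,
\qquad c_\gamma>0 .
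\end{equation}
For a cutoff $\zeta\ge0$, the integral
$\int\zeta\LL w^\gamma=\int w^\gamma\LL^*\zeta$ is bounded. So
\eqref{eq:moser} shows that $w^{\gamma-2}|Yw|^2$ and $\LL w^\gamma$ are bounded
in $L^1_\loc(U)$. By the Cauchy--Schwarz inequality, so is $Yw^\gamma$.

Applying \eqref{eq:gain} to $\zeta w^\gamma$, we find that $w$ is bounded in
$L^{\gamma p}_\loc(U)$. The exponent $p$ does not depend on $\gamma$, so we may
choose $\gamma$ with $\gamma p>2-\gamma$. Write
\[
|Yw|=w^{1-\gamma/2}\cdot w^{\gamma/2-1}|Yw| .
\]
H\"older's inequality shows that $w$ and $Yw$ are both bounded in
$L^{p_1}_\loc(U)$ for some $p_1>1$. Letting $h\to0$ gives
$R^2V,\,Y_iR^2V\in L^1_\loc$.

Polarization in $R$ gives the same for $\nabla^2V$, since commutators produce
only first derivatives. Finally, differentiating (ii) in $z$ expresses
$\partial_t\nabla V$ through $\nabla V$, $\nabla^2V$ and the $Y_i\nabla^2V$.
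\end{proof}

\begin{theorem}\label{thm:ver}
For every starting point with $t<T$ and every policy,
\begin{equation}\label{eq:ver}
\JJ(t,x,m;u)-V(t,x,m)=\E^{u,\alpha_0}_{t,x,m}\int_t^T
\big(u_s\cdot\partial_BV+k|u_s|_1-H\big)\dd s .
\end{equation}
In particular, a policy is optimal if and only if it attains the minimum in $H$
almost everywhere.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:reg}, $\nabla V$ is locally bounded and
$\partial_tV,\nabla^2V\in L^1_\loc$. By (F1), the density of $z_s$ under $\Q$ is
locally bounded for $s>t$. Mollification therefore proves It\^o's formula for
$V(s,z_s)$ on $(t,T)$. It holds under $\Q$, and hence under the equivalent law
$\Prob^{u,\alpha_0}$, where the drift is $u\cdot\partial_BV-H$.

The process $|V(s,z_s)|$ is dominated by the conditional expectations of the
integrable variable $C(1+\sup_s|x_s|)^\ell\int\ee^{m_T}\dd\pi$. So it is
uniformly integrable over stopping times. Since
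$M^u_T/M^u_s-1=O(\sqrt{T-s})$ in $L^2$, uniformly in $u$, we also have
\[
\big|V(s,z_s)-\E^\Q[g(x_T,m_T)\mid\mathcal F_s]\big|
\le C\sqrt{T-s}\,(1+|x_s|)^\ell\int\ee^{m_s}\dd\pi .
\]
Hence $V(s,z_s)\to g(x_T,m_T)$ as $s\uparrow T$. The integrand in
\eqref{eq:ver} is nonnegative, so localization and monotone convergence finish
the proof.
\end{proof}

The minimum in $H$ is attained at a single point unless
$|\partial_{b_j}V|=k$ for some $j$. The next theorem shows that this almost
never happens.

\begin{theorem}\label{thm:nosing}
Assume \textup{(N)}. For every pair $(\rho,\Lambda)$ with $\rho\ne0$ and every
$j$, the set $\{|\partial_{b_j}V|=k\}$ has measure zero in every leaf.
\end{theorem}

\begin{proof}
We use induction on the dimension of the affine hull of $A(S)$. Suppose that
$K=\{\partial_bV=c_0k\}$ has positive measure in some leaf, where $b=b_j$ and
$c_0=\pm1$. Identities ``on $K$'' are meant almost everywhere.

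\smallskip
\emph{Step 1: two commutators.}
Let $e\in\R^d$ be such that $\partial_e$ is tangent to the leaf and
$\partial_eV=ck$ on $K$, for a constant $c$. Put $f=De$, a function from $S$ to
$\R^n$. For $i\le n$,
\[
[\partial_e,Y_i]=\TT_{f_i},\qquad
[\partial_e,X]=\partial_{A_0e}-\TT_{\langle f,Dx\rangle},\qquad
[\partial_e,[\partial_e,X]]=-\TT_{|f|^2}.
\]
These fields are tangent to the leaf, so $f_i$ and $|f|^2$ belong to $\QQ_0$.
Define
\[
\CC=[\partial_e,\LL]=[\partial_e,X]+\sum_{i\le n}Y_i\TT_{f_i},\qquad
\DD=[\partial_e,\CC]=\sum_{i\le n}\TT_{f_i}^2-\TT_{|f|^2}.
\]
Since $\LL k=0$ and $\partial_ek=0$, we have $\CC k=0$.

The function $G=\partial_eV-ck$ vanishes on $K$. By
Proposition~\ref{prop:reg}(iii) and two applications of (F3), so do
$\partial_tG$, $\nabla G$ and $Y_i\nabla G$. Hence
\[
\LL\partial_eV=\LL G=0,\qquad \CC\partial_eV=\CC G=0\qquad\text{on }K .
\]
Also $\partial_e\partial_BV=\partial_BG=0$ on $K$. As $H$ is Lipschitz and
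$\partial_ek=0$, it follows that $\partial_e\LL V=-\partial_eH=0$ on $K$.
Therefore $\CC V=0$ on $K$.

By Proposition~\ref{prop:reg}(iii), $\nabla\CC V$ is locally integrable. So (F3)
gives $\partial_e\CC V=0$ on $K$. We have shown that
\begin{equation}\label{eq:two}
\CC V=0\quad\text{and}\quad\DD V=0\qquad\text{on }K .
\end{equation}

If $f\equiv0$, then $\CC=\partial_{A_0e}$, and we may repeat the argument with
$A_0e$ in place of $e$ and $c=0$. Start with $e=b$. If $DA_0^ib\equiv0$ for all
$i\ge0$, we obtain $\partial_{A_0^ib}V=0$ on $K$ for all $i\ge1$. By (N) and the
Cayley--Hamilton theorem, $b$ is a linear combination of these vectors
$A_0^ib$. Thus $c_0k=\partial_bV=0$ on $K$, which is absurd. This settles the
case in which $A(S)$ is a point.

From now on, let $e$ be the first of the vectors $b,A_0b,\dots$ for which
$f=De\not\equiv0$. Since $f(\alpha_0)=0$, the function $f$ is not constant on
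$S$. Put $I=-\DD V\in L^1_\loc$. By \eqref{eq:two}, $I=0$ on $K$.

\smallskip
\emph{Step 2: $I$ is the value of information about $f$.}
For $s>0$ and $\eta\in\R^n$, put
$q_{s,\eta}=\langle f,\eta\rangle-\frac s2|f|^2\in\QQ_0$. Define
\[
\Sm_sF(t,\xi,m)=\E\,F(t,\xi,m+q_{s,\eta}),\qquad\eta\sim N(0,s\,\mathrm{Id}).
\]
This is the effect of one extra Gaussian measurement of $f(\alpha)$ with
precision $s$. The operators $\Sm_s$ form a semigroup with generator
$\frac12\DD$, and they commute with $\LL$ and the $Y_i$. They may be applied to
$V$ and $\nabla V$, which grow at most exponentially in $m$.

Since $\E\,\ee^{q_{s,\eta}}=1$, the operator $\Sm_s$ fixes $k$ and each function
$\JJ(t,x,\cdot\,;u)$. Taking the infimum over $u$ gives $\Sm_sV\le V$. Hence
\[
I_s:=(V-\Sm_sV)/s\ \ge\ 0 .
\]
As $I_s\to I/2$ in distributions, $I\ge0$. Testing $I=-\DD V$ against cutoffs
shows that the local $L^1$ norms of $I$ grow at most exponentially in $m$. It
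follows that
\begin{equation}\label{eq:Is}
V-\Sm_sV=\frac12\int_0^s\Sm_\tau I\dd\tau,\qquad
I_s\to I/2\ \text{ in }L^1_\loc\ \text{ as }s\to0 .
\end{equation}
By the Bellman equation and Jensen's inequality for the concave function $H$,
\begin{equation}\label{eq:super}
\LL I_s=\frac{\Sm_sH-H}{s}
\le\frac{H(\partial_B\Sm_sV,k)-H(\partial_BV,k)}{s}\le C|YI_s| .
\end{equation}

\smallskip
\emph{Step 3: the zeros of $I$ propagate.}
Let $\chi=1_{\{I>0\}}$. For $\varphi=\log(1+I_s/\varepsilon)$, inequality
\eqref{eq:super} and (F2) give $\LL\varphi\le C-\frac14|Y\varphi|^2$. Test this
with $\zeta\ge0$ and let $s\to0$. For
$\varphi_\varepsilon=\log(1+I/(2\varepsilon))$ we obtain
\[
\frac14\int\zeta\,|Y\varphi_\varepsilon|^2+\int\varphi_\varepsilon\,\LL^*\zeta
\le C\int\zeta .
\]
As $\varepsilon\to0$, the quotient $\varphi_\varepsilon/\log(1/\varepsilon)$
tends to $\chi$ in $L^1_\loc$. Dividing by $\log(1/\varepsilon)$ gives
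$\LL\chi\le0$. The same inequality gives
$\int\zeta|Y\varphi_\varepsilon|^2=O(\log(1/\varepsilon))$, and therefore
$Y\chi=0$. In summary,
\[
Y_i\chi=0\ \text{ for all }i,\qquad X\chi\le0,
\]
in the sense of distributions. In particular $\partial_b\chi=0$.

Suppose that $\partial_{e'}$ is tangent to the leaf and $\partial_{e'}\chi=0$.
Translating the inequality $X\chi\le0$ by $\lambda e'$ gives
\[
\Big(X+\lambda[\partial_{e'},X]-\frac{\lambda^2}2\TT_{|De'|^2}\Big)\chi\le0
\qquad\text{for all }\lambda\in\R .
\]
If $De'\equiv0$, then letting $\lambda\to\pm\infty$ yields
$\partial_{A_0e'}\chi=0$. By repetition, $\partial_e\chi=0$. Taking $e'=e$ and
$\lambda\to\infty$ now yields $\TT_{|f|^2}\chi\ge0$. Moreover
$\TT_{f_i}\chi=[\partial_e,Y_i]\chi=0$.

Thus $\chi$ does not increase when $q_{\tau,\eta}$ is added to $m$. By Fubini's
theorem, $\Sm_\tau I=0$ almost everywhere on $\{I=0\}$. From \eqref{eq:Is} we
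conclude that
\begin{equation}\label{eq:useless}
V=\Sm_sV\quad\text{on }K,\qquad s=1,2,\dots
\end{equation}

\smallskip
\emph{Step 4: revealing $f$.}
Let $\hat u$ be the feedback whose $i$th component is
$-\sgn(\partial_{b_i}V)$ times $1$, $\frac12$ or $0$, according as
$|\partial_{b_i}V|$ is greater than, equal to, or less than $k$. By
Theorem~\ref{thm:ver}, it is optimal from every point of the leaf.

For a compact set $K_0\subset K$ of positive measure,
\[
\int_{K_0}\Q_{t,z}\big((t+h,z_{t+h})\in K_0\big)\dd t\dd z\longrightarrow|K_0|
\qquad\text{as }h\to0 .
\]
So the starting points in $K$ from which the process spends positive time in $K$
with positive probability form a set of positive measure. Fix such a point
$(t,x,y,m)$ at which \eqref{eq:useless} holds. From this point $\hat u$ defines
one policy on $[t,T]$, which we now keep fixed. It satisfies
$|\hat u_j|=\frac12$ on a set of times and paths of positive measure.

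At the chosen point,
\[
\Sm_s\JJ(t,x,\cdot\,;\hat u)=\JJ(t,x,m;\hat u)=V=\Sm_sV,
\qquad\text{while}\quad\JJ(t,x,\cdot\,;\hat u)\ge V(t,x,\cdot).
\]
By continuity, $\hat u$ is optimal for the measures
$\ee^{m+q_{s,\eta}}(\rho,\Lambda)$, for every $\eta\in\R^n$ and every integer
$s\ge1$.

We choose $\eta$ so that the mass of the first measure is not lost as
$s\to\infty$. For $\eta\sim N(0,s\,\mathrm{Id})$ we have
$\E\big[\ee^{q_{s,\eta}}(1+s|f-\eta/s|^2)\big]=1+n$ at every $\alpha$. With
$C_1=(1+n)\int\ee^m\dd\pi\big/\int\ee^m\dd\rho$, averaging shows that some
$\eta_s$ satisfies
\[
\int\ee^{m+q_{s,\eta_s}}\big(1+s|f-\eta_s/s|^2\big)\dd\pi
\le C_1\int\ee^{m+q_{s,\eta_s}}\dd\rho .
\]
Rescale the pair $\ee^{m+q_{s,\eta_s}}(\rho,\Lambda)$ so that its first member
has mass one. The total masses are then bounded, and so is $\eta_s/s$. A
subsequence converges weakly to a pair $(\rho',\Lambda')$ such that
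$\rho'(\pset)=1$ and $f$ is constant on the support $S'\subset S$ of
$\rho'+\Lambda'$.

For each policy, $J_1$ and $\Psi$ are continuous in $\alpha$. So $\hat u$ is
optimal from $(t,x)$ for $(\rho',\Lambda')$ as well. The function $f$ is affine
in $A(\alpha)$ and is not constant on $S$. Hence the affine hull of $A(S')$ has
smaller dimension than that of $A(S)$, and the induction hypothesis applies to
$(\rho',\Lambda')$. Together with (F1) and Theorem~\ref{thm:ver}, it shows that
$\hat u$ takes values in $\{-1,0,1\}^r$ almost everywhere. This contradicts
$|\hat u_j|=\frac12$ on a set of positive measure.
\end{proof}

\begin{remark}
The identity $\DD V=0$ takes the place of the averaged controllability condition
of \cite{GK}. That condition is assumed in order to prevent cancellation between
plants. Here cancellation is not excluded in advance. Instead, a singular policy
is shown to stay optimal as the plants are separated from one another.
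\end{remark}

\begin{theorem}[Robust hands-off principle under feedback]\label{thm:main}
Consider \eqref{eq:sys} with the data \textup{(a)--(d)}, and assume \textup{(S)}
and \textup{(N)}. Then each of the problems \eqref{eq:L0} and \eqref{eq:L1} has
exactly one solution. The two solutions and the two values coincide. With $V$
and $k$ built from the measures of Theorem~\ref{thm:exist}, the solution is
\begin{equation}\label{eq:law}
u^*_{j,t}=\begin{cases}
\phantom{-}1&\text{if }\partial_{b_j}V(t,x_t,m_t)<-k(m_t),\\
\phantom{-}0&\text{if }|\partial_{b_j}V(t,x_t,m_t)|<k(m_t),\\
-1&\text{if }\partial_{b_j}V(t,x_t,m_t)>k(m_t).
\end{cases}
\end{equation}
Almost surely, one of these three cases occurs for almost every $t$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:exist}, problem \eqref{eq:L1} has a solution, and every
solution minimizes $\JJ(0,\bar x,0;\cdot)$. By Theorem~\ref{thm:ver}, every
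solution attains the minimum in $H$. By Theorem~\ref{thm:nosing} and (F1), the
minimizer is almost everywhere unique and is given by \eqref{eq:law}. The
right-hand side of \eqref{eq:law} is a fixed functional of the observed path, so
$u^*$ is the only solution of \eqref{eq:L1}.

Every policy satisfies $J_1\le J_0$, with equality for $u^*$. For every feasible
$u$, therefore,
\[
\sup_\alpha J_0(u,\alpha)\ \ge\ \sup_\alpha J_1(u,\alpha)\ \ge\ \mathsf J^*
=\sup_\alpha J_0(u^*,\alpha).
\]
So $u^*$ solves \eqref{eq:L0}. Any solution of \eqref{eq:L0} gives equality
throughout. It then solves \eqref{eq:L1} and equals $u^*$.
\end{proof}

\begin{proposition}\label{prop:necessary}
Suppose that $\ran B\not\subset\ran A(\alpha_0)$ for some $\alpha_0\in\pset$.
Then there is a function $\psi$, affine in $x$ and satisfying \textup{(d)} and
\textup{(S)}, for which some solution of \eqref{eq:L1} does not solve
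\eqref{eq:L0}. Consequently, if every pair $(A(\alpha),B)$ is controllable, the
two solution sets coincide for all $\psi$ satisfying \textup{(d)} and
\textup{(S)} if and only if \textup{(N)} holds.
\end{proposition}

\begin{proof}
Choose $a$ with $a^\top A(\alpha_0)=0$ and $|B^\top a|_\infty=1$. After
relabelling the inputs and changing the sign of $a$, we may assume
$a^\top b_1=1$. Let $\bar u\equiv(\frac12,0,\dots,0)$ and
\[
\psi(x,\alpha)=\E^{\bar u,\alpha}[a^\top x_T]-a^\top x
-L\|A(\alpha)-A(\alpha_0)\|,\qquad L>0 .
\]
At $\alpha_0$ the constraint reads
$\E^{u,\alpha_0}\int_0^Ta^\top Bu\dd t\ge T/2$. So $\mathsf J^*\ge T/2$, and the
feasible policy $\bar u$ solves \eqref{eq:L1}.

Let $u'=(1_{[0,3T/4]},0,\dots,0)$. The difference
$\E^{u',\alpha}[a^\top x_T]-\E^{\bar u,\alpha}[a^\top x_T]$ is a Lipschitz
function of $A(\alpha)$ and equals $T/4$ at $\alpha_0$. Hence $u'$ is strictly
feasible for large $L$. Since $\|u'\|_0<T=\|\bar u\|_0$, the policy $\bar u$
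does not solve \eqref{eq:L0}.

If $(A(\alpha_0),B)$ is controllable and $A(\alpha_0)$ is singular, the Hautus
test gives $\ran B\not\subset\ran A(\alpha_0)$. The last assertion now follows
from Theorem~\ref{thm:main}.
\end{proof}

\subsection{Algorithmic developments}\label{sec:algo}
The absence of singular sets also makes the solution stable. Convergence in
measure refers below to $\dd t\otimes\Prob^{0,\alpha}$; it does not depend on
the choice of $\alpha$. For $\rho\ne0$, let $\mathcal G(\rho,\Lambda)$ be the
minimum of the functional $\JJ$ in \eqref{eq:bayes}. This is the concave dual
function of \eqref{eq:L1}.

\begin{theorem}\label{thm:algo}
Assume \textup{(N)}.
\begin{enumerate}
\item[(i)] For $\rho\neq0$, the functional $\JJ$ has a unique minimizer
$u^{\rho,\Lambda}$, and every minimizing sequence converges to it in measure.
For any other nonnegative pair $(\rho',\Lambda')$, the derivative of
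$\mathcal G$ at $(\rho,\Lambda)$ along the segment towards $(\rho',\Lambda')$ is
\[
\int J_1(u^{\rho,\Lambda},\cdot)\dd(\rho'-\rho)
+\int\Psi(u^{\rho,\Lambda},\cdot)\dd(\Lambda'-\Lambda).
\]
\item[(ii)] Assume also \textup{(S)}. Let $\pset_N\subset\pset$ be finite sets
converging to $\pset$ in the Hausdorff metric. Then \eqref{eq:L1} with $\pset_N$
in place of $\pset$ has a unique solution $u^N$, which is bang-off-bang.
Moreover, $u^N\to u^*$ in measure.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Theorems~\ref{thm:ver} and~\ref{thm:nosing}, the unique minimizer is the
threshold law \eqref{eq:law} of the pair $(\rho,\Lambda)$. The integrand in
\eqref{eq:ver} is at least $\delta\,|u-u^{\rho,\Lambda}|_1$, where
$\delta=\min_j\big||\partial_{b_j}V|-k\big|$ is positive almost everywhere.
Along a minimizing sequence, therefore,
\[
\E^\Q\Big[M_T^u\int_0^T\delta\,|u-u^{\rho,\Lambda}|_1\dd t\Big]\to0 .
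\]
Since $1/M^u_T$ is bounded in $L^1(\Q)$, the sequence converges in measure.

Let $\JJ'$ be the functional of $(\rho',\Lambda')$, and let $u^\varepsilon$
minimize $(1-\varepsilon)\JJ+\varepsilon\JJ'$. The difference quotient of
$\mathcal G$ lies between the values of $\JJ'-\JJ$ at $u^\varepsilon$ and at
$u^{\rho,\Lambda}$. As $\varepsilon\to0$, the policies $u^\varepsilon$ are
minimizing for $\JJ$, so they converge in measure to $u^{\rho,\Lambda}$. Their
densities then converge in every $L^p(\Prob^{0,\alpha})$. Hence
$J_1(u^\varepsilon,\alpha)$ and $\Psi(u^\varepsilon,\alpha)$ converge,
boundedly, for each $\alpha$. This gives the derivative.

(ii) The first assertion is Theorem~\ref{thm:main} for $\pset_N$, whose value is
at most $\mathsf J^*$. By equicontinuity,
$\sup_\pset J_1(u^N,\cdot)\le\mathsf J^*+o(1)$ and
$\sup_\pset\Psi(u^N,\cdot)\le o(1)$. So $(u^N)$ is a minimizing sequence for the
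functional of Theorem~\ref{thm:exist}, and (i) applies.
\end{proof}

\begin{remark}
Part (i) says that the gradient of the dual function is the cost and constraint
profile of one threshold law. This is the information that a gradient method on
the multipliers needs. We make no claim about the cost of computing $V$.
\end{remark}

\section{Discussion and examples}\label{sec:disc}

\textbf{A benchmark under state feedback.} Take the spring--mass--damper of
\cite{GK}, with uncertain stiffness, damping and gain. Add a random force of
intensity $\varsigma>0$, and drive the plant through a noisy first-order
actuator with time constant $\tau>0$. With position, velocity and actuator
output as the state,
\[
A(\alpha)=\begin{pmatrix}0&1&0\\-2+\alpha_1&0.6+\alpha_2&1+\alpha_3\\
0&0&-1/\tau\end{pmatrix},\qquad
B=\begin{pmatrix}0\\0\\1/\tau\end{pmatrix},\qquad
\Sigma=\begin{pmatrix}0\\\varsigma\\0\end{pmatrix}.
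\]
The data (a) and (b) hold, and by Remark~\ref{rem:obs} the controller needs only
the state. Since $\det A(\alpha)=(\alpha_1-2)/\tau$, Theorem~\ref{thm:main}
applies to every compact parameter set on which the stiffness does not vanish,
and to every strictly feasible chance constraint. The signs of the damping and
of the gain may be unknown.

\textbf{Feedback is essential.} Identify $\R^2$ with $\mathbb C$, and let
$A(\alpha)$ be multiplication by $\lambda=\ee^{i\alpha}$, where $\alpha$ ranges
over the angles of the closed upper half-circle. Take $B=(1,0)^\top$,
$\Sigma=\mathrm{Id}$, $T=1$, $\bar x=0$, and
\[
\psi(x,\alpha)=\tfrac12\int_0^1\operatorname{Re}\ee^{\lambda t}\dd t
-\operatorname{Re}x .
\]
Hypothesis (N) holds. Since $\operatorname{Re}\ee^{\lambda t}>0$, the input
$1_{[0,1-\varepsilon]}$ is strictly feasible for small $\varepsilon$. So
Theorem~\ref{thm:main} applies.

Now admit only deterministic inputs, and put
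$F(\lambda)=\int_0^1\ee^{\lambda(1-t)}(u_t-\frac12)\dd t$. By conjugation
symmetry, feasibility means $\operatorname{Re}F\ge0$ on the whole unit circle.
The mean value property gives $\int_0^1u\dd t-\frac12=F(0)\ge0$. Equality forces
$F\equiv0$, that is, $u\equiv\frac12$. The unique open-loop $L^1$ solution is
therefore never switched off, and $1_{[0,1-\varepsilon]}$ is sparser. The
equivalence fails in open loop for the same plant and the same constraint.

\textbf{Limitations.} The proof needs $\sigma>0$ and the observation of $v$,
because these make $\partial_B$ a noise direction of the information state.
Without them, the optimal process might concentrate on a Lebesgue-null singular
set, and we have not excluded this. Output feedback, running state costs and
time-varying parameters are not covered. Constraints are imposed in expectation
or in probability, since under Brownian disturbances no bounded input reaches a
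bounded target almost surely. The open-loop, disturbance-free problem of
\cite{GK} is thus not a special case of ours.

\section{Conclusion}
For linear plants with an unknown state matrix, Brownian disturbances and a
noisy measured input, as in (a)--(d), strict feasibility and nonsingularity of
each plant make the robust $L^0$ and $L^1$ feedback problems equivalent and
uniquely solvable. The reason is that a singular arc forces certain information
about the parameter to be worthless, so that it would survive for a single known
plant. The most natural remaining question is whether the conclusion persists
when the delivered input is noiseless or unobserved.

\end{document}
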